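# Zero-sum stochastic games with one stage of delay: the long-run value need not exist and cannot be approximated

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is a pair of opposed decision makers who learn everything that happens, but learn it slightly late.

For a single decision maker a bounded delay is harmless. Nilsson and Höhle (2001) bound the expected utility of a partially observable Markov decision problem (POMDP) by revealing the hidden state after $m$ stages. Older information then becomes non-requisite, and a finite Markov decision problem remains. Its expected utility per stage converges as the horizon grows, and the limit can be computed. For the POMDP itself the limit cannot be approximated (Madani *et al.* 2003), although finite memory strategies approach it from below (Chatterjee *et al.* 2022). Nilsson and Höhle end by proposing to use their methods to bound Nash equilibria of multi-agent influence diagrams (Koller and Milch 2003). This raises the question whether a bounded delay also makes *games* tractable.

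There are good reasons to expect so. In a finite zero-sum stochastic game without delay (Shapley 1953), the value per stage converges (Bewley and Kohlberg 1976). Both players can guarantee the limit, up to any positive error, in all long games (Mertens and Neyman 1981), and the limit can be approximated (Chatterjee *et al.* 2008). Games with an information lag go back to Scarf and Shapley (1957). Levy (2012) showed that these guarantees survive bounded, and even slowly growing, delays in observing actions. Shmaya (2011) showed that eventual observation of all actions suffices for the determinacy of Borel games. The finite games known to lack a limit value (Ziliotto 2016; Chatterjee *et al.* 2026) have a state that can stay hidden for arbitrarily long, and so do the undecidable POMDPs. The counterexample of Vigeral (2013) has infinite action sets.

We make two contributions. Both concern finite two-player zero-sum games in which the outcome of each stage, that is, the two actions and the new state, is announced to both players one stage late. Firstly, we show that the value per stage need not converge: it can oscillate over almost the whole range of the utilities. So the theorems of Bewley and Kohlberg and of Mertens and Neyman fail under the smallest possible delay. Secondly, we show that no algorithm approximates the limit, even when it is promised to exist. No algorithm even produces upper bounds, or lower bounds, that converge to it. The same holds for every longer fixed delay.

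Since no variable stays hidden, our games store information in the *probabilities* with which a player randomizes. His opponent can enforce linear inequalities between these probabilities, though only up to constant factors. Nested tests allow him to enforce an exponential relation instead, and the iterates of an exponential are insensitive to such factors.

Some ingredients are borrowed. Two halves of a game that race at staggered scales appear in Ziliotto (2016) and Sorin and Vigeral (2015). Our prize state is a standard device that goes back to Bewley and Kohlberg (1978). Letting the opponent choose which step of a computation to check is the idea of alternation (Chandra *et al.* 1981).

## 2 Games with delayed information

### 2.1 Representation

A *game* $\mathcal G$ has finite sets of states and actions, an initial distribution, transition probabilities $P(s_{t+1}\mid s_t,a_t,b_t)$, and a utility function $u$ with values in $[0,1]$. All these numbers are rational. At stage $t$, Player 1 chooses $a_t$ and receives $u(s_t)$, while Player 2 chooses $b_t$ and receives $1-u(s_t)$. Both may randomize. As in an influence diagram, the parents of a decision are the variables known when it is made.

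**Definition 1** In the game *with delay $m$*, written $\mathcal G^m$, the parents of $a_t$ are
$$s_1,\dots,s_{t-m},\qquad b_1,\dots,b_{t-m-1},\qquad a_1,\dots,a_{t-1}.$$
The parents of $b_t$ are defined symmetrically.

Thus $\mathcal G^0$ is Shapley's model, and in $\mathcal G^m$ each outcome $(a_t,b_t,s_{t+1})$ is announced $m$ stages later than in $\mathcal G^0$. The game with $k$ stages is finite and has perfect recall. All its Nash equilibria therefore give Player 1 the same expected utility per stage, the *value* $v_k(\mathcal G^m)$.

Two neighbouring models reduce to Shapley's.

1. If only the actions are delayed, the value is that of $\mathcal G^0$, since backward induction gives optimal strategies that use only the stage and the current state.
2. If only the state is delayed, then $s_{t-m}$ together with the actions taken since is a commonly known state of an ordinary finite game. This covers the case of a single decision maker.

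### 2.2 Main results

When both are delayed, the situation changes completely.

**Theorem 1** *For every $m\ge1$ and $\varepsilon>0$ there is a game $\mathcal G$ with utilities in $\{0,1\}$ such that*
$$\liminf_{k\to\infty}v_k(\mathcal G^m)\le\varepsilon,\qquad \limsup_{k\to\infty}v_k(\mathcal G^m)\ge1-\varepsilon .$$

For $\varepsilon<1/2$ such a game has no uniform value either, since a uniform value would be the limit of $v_k$.

**Theorem 2** *Fix $m\ge1$ and $0<\varepsilon<1/2$. Suppose that a game $\mathcal G$ is given, with the promise that either $\liminf_k v_k(\mathcal G^m)\ge1-\varepsilon$ or $\limsup_k v_k(\mathcal G^m)\le\varepsilon$. It is undecidable which of the two holds.*

**Corollary 1** *Fix $m\ge1$, and consider the games for which $\lim_k v_k(\mathcal G^m)$ exists and is either $1/4$ or $3/4$. No algorithm outputs, for every such game, a sequence of upper bounds that converges to the limit. The same is true of lower bounds.*

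These results are proved in Section 5.

### 2.3 Notation and terminology

It is convenient to describe our games as if part of the state were seen at once. In a *split game* every state $s_t$ has a *public part* $c_t$.

A *weak* strategy is a behaviour strategy that uses only $c_1,\dots,c_t$ and the player's own earlier actions. A *strong* strategy may also use $s_1,\dots,s_{t-1}$ and the opponent's actions up to stage $t-2$. A player *secures* $x$ in $k$ stages if he has a weak strategy that gives him expected total utility at least $x$ against every strong strategy.

The following lemma is proved in Appendix A.

**Lemma 1** *From a split game and an integer $m\ge1$ one can construct a game $\mathcal G$, with the same utility values, such that each player can guarantee in $\mathcal G^m$ whatever he secures in the split game, for every horizon.*

By an *automaton* we mean a finite set of states with an initial state $p_0$, a finite alphabet $\Sigma$, and finitely many transitions $\theta=(p,\sigma,\omega,p')$. Here $\sigma\in\Sigma$ is the label, and the weight $\omega$ is a positive integer. For a word $w$, let $f(w)$ be the least weight of a path from $p_0$ labelled $w$, or $\infty$ if there is no such path. The *growth function* of the automaton is
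$$F(\ell)=\max_{|w|=\ell}f(w).$$
Since the weights are positive, $F(\ell+1)\ge F(\ell)+1$. In particular $F(\ell)\ge\ell$.

Logarithms are to base 2. The tower function is given by $\mathrm{tw}(j)=0$ for $j\le0$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$ for $j\ge0$.

## 3 Bounds on hidden probabilities

Let $\varepsilon\le1/2$ be a power of 2, and put
$$\Lambda=\varepsilon^{-2},\quad g=4\Lambda,\quad K=\log g,\quad H=64K^2,\quad \beta=\frac{\varepsilon}{6g^2},\quad q=\frac{\varepsilon}{100}.$$

Our games are played in rounds. In each round one player is the *prover* and the other is the *auditor*. There are two absorbing states, with utilities 0 and 1. The prover *wins* if play enters the one that pays him 1, and he *loses* if it enters the other.

### 3.1 Tests and audits

The prover's actions contain bits. The state stores some of them for one stage, outside its public part.

**Definition 2** Let $L$ and $R$ be linear forms with non-negative coefficients in the stored and the current bits, such that always $L\le g$ and $R\le2g^2$. In the *test* $[L\le R]$, the prover loses with probability $\beta L$ and wins with probability $\beta R/\varepsilon$. Otherwise play moves to the *prize state*.

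The prize state is described in Section 4. A test leads to it with probability at least $1/2$. Throughout, a bar denotes a mean.

**Example 1** Suppose that the prover writes one bit at each stage, and that the auditor may call the test $[x_t\le2x_{t-1}]$. He has seen neither bit, so only their means matter. If the prover otherwise expects utility $\gamma$ per stage, the risk of absorption is acceptable to him when
$$\bar x_t\le\frac{1-\gamma}{\gamma\varepsilon}\cdot2\bar x_{t-1}.$$
So the test limits the growth of a probability, but at a rate that depends on $\gamma$. The number of stages needed to raise a tiny probability to a large one is then determined only up to a factor. We need it up to an additive constant.

For this purpose we use the following procedure.

> **Input:** A rank $r\in\{0,1,2\}$ and a stored pair of bits $(x,y)$, written at the previous stage.
>
> If $r=0$, perform the test $[x\le g^2y]$.
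>
> If $r\ge1$, the prover writes three bits $x',y',y^\circ$. Simultaneously the auditor chooses one of four moves:
>
> (a) Perform the test $[gx\le x'+g^2y]$.
>
> (b) Perform the test $[y^\circ\le y]$.
>
> (c) Repeat at the next stage with rank $r$ and the pair $(x',y')$.
>
> (d) Repeat at the next stage with rank $r-1$ and the pair $(y',y^\circ)$.

**Procedure 1** *An audit of rank $r$.*

### 3.2 Lower bounds

We first find means that the prover can defend. Put
$$\varphi_0(i)=i+2,\qquad \varphi_1(i)=2i+1,\qquad \varphi_2(i)=2^{i+1}-1.$$
For $r=1,2$ these functions obey Ackermann's recursion: $\varphi_r(0)=1$ and $\varphi_r(i)=\varphi_{r-1}(\varphi_r(i-1))$. A pair of means $(g^{-i},g^{-j})$, with integers $i,j\ge0$, is termed *$r$-admissible* if $j\le\varphi_r(i)$.

**Lemma 2** *Suppose that an audit of rank $r$ starts with an $r$-admissible pair. Then the prover can choose the means of all later bits, as functions of the auditor's earlier moves, so that $\bar L\le\bar R$ in every test.*

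**Proof:** For $r=0$ the inequality $g^{-i}\le g^{2-j}$ is the definition of admissibility. For $r\ge1$ it suffices to satisfy (a) and (b) and to keep the pairs in (c) and (d) admissible. Take $\bar y^\circ=g^{-j}$, which satisfies (b).

If $i\ge1$, take $\bar x'=g^{-(i-1)}$ and $\bar y'=g^{-\varphi_r(i-1)}$. Then (a) holds and the pair in (c) is admissible. So is the pair in (d), because $j\le\varphi_{r-1}(\varphi_r(i-1))$.

If $i=0$, then $j\le1$. Take $\bar x'=1$ and $\bar y'=g^{-j}$. Test (a) holds because $g\le g^{2-j}$. The pair in (c) is unchanged, and the pair in (d) is admissible because $j\le\varphi_{r-1}(j)$. •

### 3.3 Upper bounds

Now let the prover use an arbitrary strategy, and fix a distribution of the history before the audit. Each fixed sequence of moves by the auditor determines the means of the bits written along it. These means average over the prover's earlier bits, so no independence is assumed. The means of the bits written at a stage do not depend on the auditor's move at that stage.

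For $0<\delta\le1$, a test is termed *tolerable* if $\bar L\le\Lambda\bar R+\delta$. We measure how small a mean $x$ is by
$$\rho(x)=\log\frac4{x+\delta},\qquad\text{so that}\qquad 1\le\rho(x)\le D:=\log\frac4\delta .$$

**Lemma 3** *Suppose that every test which can be reached within $2D$ stages of an audit of rank 2 is tolerable. Then the initial pair satisfies*
$$\rho(\bar y)\le H^{\rho(\bar x)} .$$

The proof is in Appendix B. Together, Lemmas 2 and 3 say that $\log(1/\bar y)$ can be exponential in $\log(1/\bar x)$ but no larger, as long as $\bar y$ exceeds $\delta$. The unwanted factor $\Lambda$ only changes the base of the exponential.

## 4 Bounds for a single round

### 4.1 Rounds

Given an automaton, choose an even integer $M$ such that
$$M\ge6H+4,\qquad \eta:=2^{-M/2}\le\frac q{4|\Sigma|+8}. \tag{1}$$

> **Input:** An automaton and the integer $M$.
>
> **Opening stage:** The prover announces a letter $\sigma_1$. The stored bits are $z_0(p_0)=0$ and $z_0(p)=1$ for $p\ne p_0$.
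>
> **Step $t=1,2,\dots$** (one stage each): The state holds $\sigma_t$ and the bits $z_{t-1}(p)$.
>
> The prover announces $\sigma_{t+1}$ and writes a bit $z_t(p)$ for every automaton state $p$. For every transition $\theta=(p,\sigma_t,\omega,p')$ he also writes bits $z_t(\theta,j)$ for $0\le j<M\omega$. We let $z_t(\theta,M\omega)$ stand for $z_t(p')$.
>
> Simultaneously the auditor does one of the following.
>
> 1. He chooses such a transition and calls the test $[z_t(\theta,0)\le z_{t-1}(p)]$.
> 2. He chooses such a transition and $1\le j\le M\omega$, and opens an audit of rank 2 with the pair $(z_t(\theta,j),z_t(\theta,j-1))$.
> 3. He passes. With probability $q$ a coin then sends play to the next step. Otherwise play moves to the prize state if all the bits $z_t(p)$ equal 1, and the round ends if they do not.
>
> **Prize state:** Each player waits or quits. If both wait, play stays here. If exactly one quits, the round ends. If both quit, the prover wins.

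**Procedure 2** *A round. The prover receives utility 1 at each of its stages.*

The index $t$ is not part of the state, so there are finitely many states. The public part shows who is the prover, the phase of the round, the current letter or rank, and the auditor's last move. The stored bits are not public.

Suppose that $n$ stages remain when the round opens, and let $\tau\le n$ be the number of stages spent in the round. We measure the prover's utility against a benchmark $\gamma$ per stage. His *surplus* is
$$\Pi_\gamma=(1-\gamma)\tau+(n-\tau)\big((1-\gamma)\mathbf 1_{\rm win}-\gamma\mathbf 1_{\rm lose}\big).$$
We write $\Pi_\gamma=X+Y$, where $X$ is the part due to absorption in a test, and
$$Y=(1-\gamma)\big(\tau+(n-\tau)\mathbf 1_{\text{win in the prize state}}\big)\ge0 .$$

A round contains at most one test. Given a test at stage $\tau$, the mean of $X$ is $(n-\tau)\beta\big((1-\gamma)\bar R/\varepsilon-\gamma\bar L\big)$. This is
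$$\text{at least }\ (n-\tau)\beta(\bar R-\bar L)\quad\text{if }\gamma=1-\varepsilon, \tag{2}$$
$$\text{at most }\ (n-\tau)\beta\varepsilon(\Lambda\bar R-\bar L)\quad\text{if }\gamma=\varepsilon. \tag{3}$$

The prize state is worth about $\sqrt n$ to the prover:

**Lemma 4** *Let $n\ge4$, and condition on the history at entry into the prize state.*

1. *If at least $n/2$ stages remain and the prover quits with probability $1/\sqrt n$ at each stage, then $\mathbb EY\ge(1-\gamma)\sqrt n/4$.*
2. *If the auditor quits with probability $1/\sqrt n$ at each stage, then the prize state adds at most $2\sqrt n$ to $\mathbb EY$.*

**Proof:** For the first statement we may assume that the auditor fixes the first stage $j\le\infty$ of the prize state at which he quits. If $j\le\sqrt n/2$, the prover wins with probability at least $1/(2\sqrt n)$, and then $Y=(1-\gamma)n$. If $j>\sqrt n/2$, the prize state lasts at least $\sqrt n/2$ stages with probability at least $1/2$.

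For the second statement, the mean duration is at most $\sqrt n$. The prover wins only if the auditor quits at the prover's first quitting stage, which has probability at most $1/\sqrt n$. •

We define the *level* $N=N(k)$ of a horizon $k$ by
$$\mathrm{tw}(NM)\le k<\mathrm{tw}((N+1)M). \tag{4}$$
For the rest of this section we assume that $\log k\le n\le k$ and $1\le\ell<N$. Then $\log n\ge\mathrm{tw}(NM-2)$, which outgrows every polynomial in $N$. So, for all sufficiently large $k$ and uniformly in $n$ and $\ell$,
$$q^\ell\eta^{\ell^2}\ge n^{-1/8}. \tag{5}$$
In particular $\ell\le\log n$ and $\sqrt n\,q^\ell\ge n^{3/8}$.

### 4.2 Lower bounds for a round

The prover starts from a probability that is too small to be worth testing. Each unit of weight then lets him remove $M$ storeys from a tower.

**Lemma 5** *If $k$ is sufficiently large and $F(\ell)>N$, the prover has a weak strategy with $\mathbb E\,\Pi_{1-\varepsilon}\ge5\sqrt n\,q^\ell$ against every strong strategy.*

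**Proof:** The prover announces a word of length $\ell$ with $f\ge N+1$, followed by arbitrary fixed letters. Let $f_t(p)$ be the least weight of a path from $p_0$ to $p$ labelled by the first $t$ letters. Put
$$\kappa_t(p)=M\big(N+1-f_t(p)\big),$$
which is $-\infty$ if there is no such path. For $t\ge1$ he draws all bits independently, with means
$$\bar z_t(p)=g^{-\mathrm{tw}(\kappa_t(p))},\qquad \bar z_t(\theta,j)=g^{-\mathrm{tw}(\kappa_{t-1}(p)-j)}\quad(j<M\omega),$$
where $\theta=(p,\sigma_t,\omega,p')$.

We have $\kappa_t(p')\ge\kappa_{t-1}(p)-M\omega$, and $\mathrm{tw}(i+1)\le\varphi_2(\mathrm{tw}(i))$ for all $i$. Hence every pair on which an audit can be opened is 2-admissible. In an audit the prover draws independent bits with the means of Lemma 2. In the prize state he plays as in Lemma 4.

The bits in a test were written at that stage or at the one before, and nothing the auditor has seen depends on them. So their means, given his information and his move, are the prescribed ones. Thus $\bar L\le\bar R$ in every test except the tests $[z_1(\theta,0)\le z_0(p_0)]$. In these, $\bar L\le g^{-k}\le1/n$ by (4). It follows from (2) that $\mathbb EX\ge-1$.

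Let $B$ be the event that the auditor does not pass at one of the first $\ell$ steps, or that the coin stops play at step $\ell$. Tossing the coins in advance shows that
$$\Pr(B)\ge q^{\ell-1}(1-q)\ge q^{\ell-1}/2 .$$
With probability at least $\Pr(B)/2$, the event $B$ occurs and no test causes absorption. All the bits $z_\ell(p)$ equal 1, because $\kappa_\ell(p)\le0$. So in that case either the prize state is entered with at least $n/2$ stages left, or $\tau\ge n/2$. By Lemma 4,
$$\mathbb EY\ge\frac{q^{\ell-1}}4\cdot\frac{\varepsilon\sqrt n}4=6.25\sqrt n\,q^\ell .$$
The result follows since $\sqrt n\,q^\ell\ge1$. •

### 4.3 Upper bounds for a round

In the other direction, the prover cannot shorten the process, even at the benchmark that favours him. He may correlate his bits with each other and with his letters in any way.

**Lemma 6** *If $k$ is sufficiently large and $F(\ell)<N$, the auditor has a weak strategy with $\mathbb E\,\Pi_\varepsilon\le5\sqrt n\,q^\ell$ against every strong strategy.*

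The proof is in Appendix C.

## 5 Bounds for the whole game

### 5.1 Comparing two automata

We now give each player an automaton of his own. The value of the resulting game shows which growth function first passes the level of the horizon.

**Theorem 3** *Let $\varepsilon\le1/2$ be a power of 2, let $m\ge1$, and let two automata with growth functions $F_1$ and $F_2$ be given. One can construct an integer $M$ and a game $\mathcal G$ with utilities in $\{0,1\}$ such that the following holds for all sufficiently large $k$, with $N$ given by (4).*

1. *If $F_2(\ell)<N<F_1(\ell)$ for some $\ell\ge1$, then $v_k(\mathcal G^m)\ge1-\varepsilon-(\log k)/k$.*
2. *If $F_1(\ell)<N<F_2(\ell)$ for some $\ell\ge1$, then $v_k(\mathcal G^m)\le\varepsilon+(\log k)/k$.*

**Proof:** Choose $M$ so that (1) holds for both automata, and consider the following split game. At the start, and whenever a round ends without absorption, a fair coin selects a player. The next stage opens a round in which he is the prover, with his own automaton. Let $\mathcal G$ be given by Lemma 1.

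By symmetry it suffices to prove the first statement. Note that $\ell\le F_2(\ell)<N$, and put $\gamma=1-\varepsilon$. We show by induction on $n\le k$ that Player 1 secures $\gamma(n-\log k)$ in $n$ stages. This is trivial for $n\le\log k$.

For larger $n$, he plays the first round as in Lemma 5 if he is the prover, and as in Lemma 6 if he is the auditor. If another round follows, he forgets the past and uses the induction hypothesis.

His total utility minus $\gamma n$ is a sum of two terms. The first is $\Pi_{1-\varepsilon}$ if he is the prover in the first round, and $-\Pi_\varepsilon$ if he is the auditor. By the two lemmas its mean is at least
$$\tfrac12\cdot5\sqrt n\,q^\ell-\tfrac12\cdot5\sqrt n\,q^\ell=0 .$$
The second is his excess over $\gamma$ per stage from the second round onwards, if there is a second round. Its mean is at least $-\gamma\log k$ by the induction hypothesis.

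Taking $n=k$ and applying Lemma 1 completes the proof. •

### 5.2 Oscillation

**Proof (Theorem 1):** We may assume that $\varepsilon\le1/2$ is a power of 2. Take two automata over one letter, each a cycle of length four. The successive weights are $3,1,1,3$ for Player 1 and $1,3,3,1$ for Player 2. For every $i\ge0$ we have:

| $\ell$ | $F_1(\ell)$ | $F_2(\ell)$ | level in between |
|---|---|---|---|
| $4i+1$ | $8i+3$ | $8i+1$ | $8i+2$ |
| $4i+3$ | $8i+5$ | $8i+7$ | $8i+6$ |

So the first case of Theorem 3 applies at the horizons $\mathrm{tw}((8i+2)M)$, and the second at the horizons $\mathrm{tw}((8i+6)M)$, for all large $i$. •

### 5.3 Undecidability

We need the following result of Krob (1994). A direct proof is given by Almagor *et al.* (2022).

**Proposition 1** *Let $\mathcal B$ be a finite automaton with sets of initial and final states and with arbitrary integer weights on its transitions. It is undecidable whether every non-empty word labels a path of weight at most 0 from an initial to a final state.*

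We call $\mathcal B$ *universal* if it has this property.

**Proof (Theorem 2):** Again we may assume that $\varepsilon$ is a power of 2. Given $\mathcal B$, add a letter $\#$, a new initial state $p_0$, a state $p_\infty$, and the following transitions:

1. $(p_0,\sigma,\omega,p')$ for every transition $(p,\sigma,\omega,p')$ of $\mathcal B$ with $p$ initial.
2. $(p,\#,0,p_0)$ for every final state $p$, and for $p=p_0$.
3. $(p_0,\sigma,0,p_\infty)$ and $(p_\infty,\sigma,0,p_\infty)$ for every letter $\sigma\ne\#$.

Then add an integer $c\ge1$ to all weights so that they become positive. This is the automaton of Player 1. That of Player 2 has one letter, and consists of a transition of weight $2c+1$ followed by a loop of weight $c$. Thus $F_2(\ell)=c\ell+c+1$ for $\ell\ge1$.

Suppose that $\mathcal B$ is universal. Cut any word at the letters $\#$. Before the shift by $c$, each completed block can be read from $p_0$ back to $p_0$ with weight at most 0, and the last block can be read through $p_\infty$ with weight 0. Hence $F_1(\ell)\le c\ell$. For $N>c$ and $\ell=\lceil N/c\rceil-1$ we obtain $F_1(\ell)<N<F_2(\ell)$. By Theorem 3, $\limsup_kv_k\le\varepsilon$.

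Suppose instead that a word $w$ shows that $\mathcal B$ is not universal. Before the shift, every path from $p_0$ labelled $(w\#)^i\#^j$ has weight at least $i$. Hence $F_1(\ell)-c\ell\to\infty$. For large $N$, let $\ell$ be the largest integer with $F_2(\ell)<N$. Then
$$N\le c\ell+2c+1<F_1(\ell).$$
By Theorem 3, $\liminf_kv_k\ge1-\varepsilon$. The result now follows from Proposition 1. •

**Proof (Corollary 1):** Take the game just constructed, with $\varepsilon=1/8$, and put two stages in front of it. At the first, Player 1 may choose an absorbing state of utility $1/4$. If he does not, Player 2 may choose one of utility $3/4$ at the second. Later choices matter only if these options were declined, so the delay in announcing them is irrelevant. The new value is
$$\max\{1/4,\min\{3/4,v_{k-2}\}\}+O(1/k).$$
It tends to $1/4$ if $\mathcal B$ is universal and to $3/4$ otherwise.

If convergent upper bounds could be computed, we could wait for one below $1/2$, while searching in parallel for a word that refutes universality. This would contradict Proposition 1. For lower bounds, exchange the players. •

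## 6 Conclusion

Revealing the past after a fixed delay reduces a POMDP to a finite problem. It does not do so for a zero-sum game, because the probabilities with which the players randomize can carry an unbounded counter. With one stage of delay the long-run value can fail to exist. When it exists, no anytime procedure approaches it from above, or from below, in all games.

### 6.1 Scope of the results

The games are large, and the oscillations we exhibit are extremely slow, since the level of a horizon grows like an iterated logarithm. The results therefore say nothing about the quality of bounds at horizons of practical size. They rule out convergence guarantees that hold for all games with a given delay.

### 6.2 Future work

Both players hide bits in our construction, so both must suffer the delay. We do not know whether the limit exists, or can be approximated, when one player sees everything at once. Our games also rely on absorbing states. It would be useful to know which conditions on the transitions restore convergent bounds under delay.

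## Appendix A

**Proof (Lemma 1):** A state of $\mathcal G$ consists of $s_t$ and the last $m$ public parts $c_{t-m+1},\dots,c_t$, padded with blanks at the start. An action is a *table* that assigns an action of the split game to every such sequence. The transition uses the entries at the true sequence.

Suppose that Player 1, say, has a weak strategy. At stage $t$ of $\mathcal G^m$ he knows $c_1,\dots,c_{t-m}$. For each candidate for the missing public parts, he reads from his earlier tables the actions he would have taken if the candidate were true. He then draws the new entry from his weak strategy, independently for the different candidates. The entries that are used follow the weak strategy, and the unused entries never influence a used one.

The used entry of Player 2 at stage $t$ depends on the public parts, his own tables, the states up to stage $t-m$, and the tables of Player 1 up to stage $t-m-1\le t-2$. A strong strategy sees these states and the used entries of these tables of Player 1. It can generate the unused entries itself, with the correct conditional distribution. So the play has the same law as in the split game against some strong strategy. •

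## Appendix B

**Proof (Lemma 3):** In this proof all letters denote means. A tolerable test (b) gives $y^\circ+\delta\le\Lambda(y+\delta)$. A tolerable test of rank 0 gives $x+\delta\le\Lambda g^2(y+\delta)$. Hence, respectively,
$$\rho(y)\le\rho(y^\circ)+K,\qquad \rho(y)\le\rho(x)+3K. \tag{6}$$

Consider an audit of rank 1 or 2 that starts from $(x,y)$. If $x\le\delta$, then $\rho(y)\le D\le\rho(x)+1\le2\rho(x)$, which is stronger than the bounds claimed below. So assume that $x>\delta$.

Let $(x_i,y_i)$ be the pair after $i$ moves (c). Since $g=4\Lambda$, test (a) gives
$$4x_i\le x_{i+1}+g^2(y_i+\delta).$$
Thus $x_{i+1}\ge2x_i$ as long as $g^2(y_i+\delta)\le2x_i$. Means are at most 1, so this condition fails for the first time at some index $I\le\log(1/x)$. At that index
$$g^2(y_I+\delta)>2x_I\ge2x\ge x+\delta .$$
Consequently
$$I\le\rho(x),\qquad \rho(y_I)\le\rho(x)+2K\le3K\rho(x). \tag{7}$$

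*Rank 1.* Move (d) at the pair $(x_i,y_i)$ starts an audit of rank 0 with the pair $(y_{i+1},y_i^\circ)$. By (6), $\rho(y_i)\le\rho(y_{i+1})+4K$ for $i<I$. With (7) this gives
$$\rho(y)\le7K\rho(x). \tag{8}$$
Since $\log(1/x)<D-2$, only tests within $D$ stages have been used.

*Rank 2.* Move (d) now starts an audit of rank 1. By (6) and (8),
$$\rho(y_i)\le K+7K\rho(y_{i+1})\le8K\rho(y_{i+1})\qquad(i<I).$$
With (7) and $\rho(x)\ge1$ this gives
$$\rho(y)\le(8K)^{\rho(x)}\cdot3K\rho(x)\le(8K)^{2\rho(x)}=H^{\rho(x)} .$$
Only tests within $2D$ stages have been used. •

## Appendix C

To prove Lemma 6, we first check that the base of a tower affects its height only by a constant. Put $\Theta(0)=1$ and $\Theta(j+1)=3H^{\Theta(j)}$. Clearly
$$\Theta(j)\ge3\max\{j,K\}\qquad(j\ge1). \tag{9}$$

**Lemma 7** *For all $j\ge0$ we have $4\Theta(j)\le\mathrm{tw}(j+3H)$.*

**Proof:** Let $h=\log(3H)$, so that $4\le2h\le3H$. We show by induction that $\mathrm{tw}(j+3H)\ge2h\Theta(j)$. For $j=0$ this follows from $\mathrm{tw}(3H)\ge3H$. If it holds for $j$, then
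$$\mathrm{tw}(j+1+3H)\ge(3H)^{2\Theta(j)}\ge3H\cdot3H^{\Theta(j)}\ge2h\,\Theta(j+1).\quad\bullet$$

**Proof (Lemma 6):** The round between a weak auditor and a strong prover is a finite game with perfect recall. By the minimax theorem and the theorem of Kuhn (1953), it suffices to fix the prover's strategy and find a good reply. All our replies play the prize state as in Lemma 4. We put $\delta=n^{-1/4}$.

*Regular words.* Let $\pi$ be the law of the letters when the auditor always passes and the coin always continues. A word $w=\sigma_1\cdots\sigma_T$ with $1\le T\le\ell$ is termed *regular* if
$$\pi_t:=\pi(\sigma_t\mid\sigma_1\cdots\sigma_{t-1})\ge\eta^{\ell-t+1}\qquad\text{for all }t\le T.$$
Prefixes of regular words are regular. The first $T$ letters fail to be regular with $\pi$-probability at most
$$\sum_{t\le T}|\Sigma|\,\eta^{\ell-t+1}\le2|\Sigma|\,\eta^{\ell-T+1}. \tag{10}$$

If the auditor passes, step $T$ is reached with a given regular word $w$ with probability $q^{T-1}\pi(w)$. This is at least $n^{-1/8}$ by (5). Conditioning on this event, we consider the tests available at step $T$, and the tests within $2D$ stages of any audit opened at step $T$. There are two cases.

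*Case 1: for some regular $w$, one of these tests is not tolerable.* The auditor passes unless step $T$ is reached with the word $w$. If it is, he makes the moves that lead to this test.

The mean number of stages before the prize state is at most $3+2D$. So $\mathbb EY\le3\sqrt n$ for large $k$. The test occurs before stage $n/2$, and (3) gives
$$\mathbb EX\le-n^{-1/8}\cdot\frac n2\,\beta\varepsilon\delta=-\frac{\beta\varepsilon}2\,n^{5/8}.$$
Hence $\mathbb E\,\Pi_\varepsilon\le0$ for large $k$.

*Case 2: all these tests are tolerable.* The auditor always passes. Let $w$ be a regular word of length $T$. Since
$$f(w)\le F(T)\le N-1-(\ell-T),$$
there is a path $p_0,\dots,p_T$ labelled $w$ whose weights satisfy $\omega_1+\dots+\omega_t\le N-1-(\ell-t)$ for all $t\le T$. Put
$$\kappa_t=M\big(N-\tfrac12-\omega_1-\dots-\omega_t\big)\ \ge\ \tfrac M2(\ell-t+1). \tag{11}$$
Let $\zeta_t$ be the mean of $z_t(p_t)$ given that step $t$ is reached with the first $t$ letters of $w$, and let $\zeta_0=0$. We claim that
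$$\rho(\zeta_t)\ge\Theta(\kappa_t)\qquad(0\le t\le T). \tag{12}$$

For $t=0$, condition (1) gives $\kappa_0+3H\le NM-2$. By Lemma 7,
$$\rho(0)\ge\tfrac14\log n\ge\tfrac14\mathrm{tw}(NM-2)\ge\Theta(\kappa_0).$$

Suppose that (12) holds for $t-1$. Let $\theta$ be the $t$-th transition of the path, and let $y_j$ be the mean of $z_t(\theta,j)$ given the first $t$ letters. Given these letters, the stored bit $z_{t-1}(p_{t-1})$ has mean at most $\zeta_{t-1}/\pi_t$. Its test is tolerable, so
$$y_0+\delta\le\frac\Lambda{\pi_t}(\zeta_{t-1}+\delta).$$
By regularity and (11), $\log(1/\pi_t)\le\kappa_{t-1}$. Using (9) we obtain
$$\rho(y_0)\ge\Theta(\kappa_{t-1})-K-\kappa_{t-1}\ge\tfrac13\Theta(\kappa_{t-1})=H^{\Theta(\kappa_{t-1}-1)} .$$
Lemma 3 gives $\rho(y_{j-1})\le H^{\rho(y_j)}$. It follows successively that $\rho(y_j)\ge\Theta(\kappa_{t-1}-j)$ for $j=1,\dots,M\omega_t$. The last of these inequalities is (12).

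By (9), (11) and (12),
$$\zeta_T\le4\cdot2^{-\kappa_T}\le4\eta^{\ell-T+1}.$$
Given that step $T$ is reached, the probability that all the bits $z_T(p)$ equal 1 is therefore, by (10) and (1), at most
$$(2|\Sigma|+4)\,\eta^{\ell-T+1}\le(q/2)^{\ell-T+1}.$$
Step $\ell+1$ is reached with probability $q^\ell$. So the prize state is entered with probability at most
$$q^\ell+\sum_{T=1}^{\ell}q^{T-1}(q/2)^{\ell-T+1}\le2q^\ell .$$
No test is performed, and the mean number of stages outside the prize state is at most 3. By Lemma 4 and (5),
$$\mathbb E\,\Pi_\varepsilon\le3+4\sqrt n\,q^\ell\le5\sqrt n\,q^\ell$$
for large $k$. •
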